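# Sharp Thresholds and Exact Recovery for Noisy Subspace Clustering via Matching Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SSC-OMP and SSC-MP algorithms cluster points lying near a union of subspaces. They represent each point greedily in terms of the others, by orthogonal matching pursuit (OMP) or matching pursuit (MP). Tschannen and Bölcskei proved that the resulting graph has no false connections when the subspace affinities are $O(1/\log N)$ and the noise is small relative to the sampling density. We determine the exact asymptotic threshold for this property. Consider a fixed number of equally sampled $d$-dimensional subspaces of $\mathbb R^m$, noise of energy $\sigma^2$, and a fixed number of iterations. If $d\gg\log^2N$, the threshold is $2\,\mathrm{aff}^2+\sigma^2(2+\sigma^2)d/m=1$. The general result covers unequal dimensions, unequal cluster sizes, and growing numbers of iterations. A non-asymptotic version removes the sampling-density term of the earlier condition. We also prove that three iterations connect every cluster when $d\gtrsim\log^3N$, at any noise level. Below the threshold, both algorithms therefore cluster without error. Finally, for small noise, we show that data-dependent stopping yields many true connections and no false ones.

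## I. Introduction

Many high-dimensional data sets are well described by a union of low-dimensional subspaces. In subspace clustering one observes $N$ points $\mathcal Y=\mathcal Y_1\cup\dots\cup\mathcal Y_L$ in $\mathbb R^m$, where the $n_\ell$ points of $\mathcal Y_\ell$ lie near an unknown subspace $\mathcal S_\ell$ of dimension $d_\ell$. The task is to recover the partition.

Sparse subspace clustering (SSC) [2] represents each point sparsely in terms of the others and applies spectral clustering to the resulting graph. SSC-OMP [3] and SSC-MP [1] compute the representations greedily, at much lower cost. The usual performance measure is the *no false connections* (NFC) property: no edge joins two different clusters.

For randomly distributed points and Gaussian noise of energy $\sigma^2$, Tschannen and Bölcskei [1, Thms. 1, 2] proved the NFC property for both greedy algorithms. Up to constants, their condition is
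$$
\max_{k\ne\ell}\mathrm{aff}(\mathcal S_k,\mathcal S_\ell)+\frac{\sigma}{\sqrt\lambda}\left(\sqrt{\frac{d_{\max}}m}+\frac1{\sqrt{\rho_{\min}}}\right)\lesssim\frac1\lambda,\qquad \lambda:=\log(Ns_{\max}). \tag{1}
$$
Here $s_{\max}$ bounds the number of iterations and $\rho_\ell:=n_\ell/d_\ell$ is the sampling density. They take $\sigma\le1/2$ for simplicity, and they require the sparsity level $p$ to satisfy $p\log(en_\ell/p)\le cd_\ell$. Their experiments suggested that the term in $\rho_{\min}$ is fundamental. They left open whether the clusters are connected, and whether the NFC property holds under data-dependent stopping.

The guarantees for SSC in [4]–[6], for noisy thresholding-based clustering (TSC) in [7], and for noiseless SSC-OMP in [8] also need an affinity that vanishes as $N$ grows. Wu et al. gave coherence conditions for greedy selection under bounded noise [9], and neighbor recovery rates for a generalized OMP at affinity below $1/(4\log N)$ [10]. Exact clustering is known for noiseless TSC [7] and for noisy SSC followed by a merging step [11]. Constant affinities have been reached by other methods, which tolerate false connections: thresholded spectral clustering [12] and $K$-subspaces [13], [14]. We know of no earlier sharp threshold or connectivity theorem for noisy SSC-OMP or SSC-MP.

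*Contributions.* We analyze the unmodified algorithms in the data model of [1].

1. Theorem 1 is a non-asymptotic clustering condition. It has no term in $1/\sqrt{\rho_{\min}}$, and it admits constant affinity and noise levels $\sigma$ of order $(m/d)^{1/4}$.
2. Theorem 2 gives the exact threshold for the NFC property, including a matching converse.
3. Theorem 3 upgrades the NFC property to exact clustering, from three iterations on.
4. Theorem 4 proves the NFC property, together with many true connections, under data-dependent stopping.

The comparison with a pursuit restricted to one cluster, and the use of rotational invariance, come from [1], [8]. Our lower bound on within-cluster correlations adapts the sample compression argument of Littlestone and Warmuth [15]. The connectivity proof follows a familiar plan from random graph theory: exclude small components, then merge the large ones by sprinkling. Three neighbors are also known to suffice in nearest-neighbor graphs with independent edge weights [16].

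*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $A_\Gamma$ consists of the columns of $A$ indexed by $\Gamma$. Positive numerical constants $c,C$ may change from line to line. The expression $1\pm\kappa$ denotes a number in $[1-\kappa,1+\kappa]$. For standard normal $g$, we set $\Psi(t):=\mathrm P[|g|>t]$.

## II. Subspace clustering via matching pursuits

### A. The algorithms

*Step 1.* For each $y_i$, start from the residual $r_0=y_i$. In iteration $s$, select the index $j\neq i$ that maximizes $|\langle y_j,r_{s-1}\rangle|$. Ties go to the smallest index, and the pursuit halts if the maximum is zero.

- OMP takes $r_s$ to be the projection of $y_i$ onto the orthogonal complement of all points selected so far.
- MP sets $r_s=r_{s-1}-\langle y_j,r_{s-1}\rangle y_j/\|y_j\|^2$, and may select a point repeatedly.

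In both cases $r_s=y_i-\sum_{j'}b_{ij'}y_{j'}$, with the sum running over the selected points, and
$$
\|r_s\|^2\le\|r_{s-1}\|^2-\langle y_j,r_{s-1}\rangle^2/\|y_j\|^2. \tag{2}
$$

*Step 2.* Form the graph $G$ with edge weights $|b_{ij}|+|b_{ji}|$.

*Step 3.* Apply normalized spectral clustering to $G$.

If the connected components of $G$ are the sets $\mathcal Y_\ell$, then $L$ is the multiplicity of the zero eigenvalue of the Laplacian, and Step 3 returns the correct partition [17].

### B. Parameter selection

Under *data-independent (DI) stopping*, the pursuit ends once it has selected $p$ distinct points or performed $s_{\max}\ge p$ iterations. For OMP we take $s_{\max}=p$. The MP rule in [1] counts non-zero coefficients instead of distinct points. By Lemma 5 below, the two counts agree almost surely if $\sigma>0$ or if the pursuit stays in one cluster.

Under *data-dependent (DD) stopping*, the pursuit ends once $\|r_s\|\le\tau$.

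The results below show that in high dimension the choice $p=3$ attains the best threshold among the sparsity levels covered by Theorem 2. This choice requires no knowledge of $\sigma$ or of the $d_\ell$.

## III. Main results

The subspaces are fixed, with orthonormal bases $U_\ell\in\mathbb R^{m\times d_\ell}$. Throughout, $L\ge2$ and $m\ge2d_{\max}$. The points of $\mathcal Y_\ell$ are $U_\ell a_i+z_i$, where $a_i$ is uniform on the unit sphere of $\mathbb R^{d_\ell}$ and $z_i\sim\mathcal N(0,(\sigma^2/m)I)$. All these vectors are independent. The affinity [4] is
$$
\mathrm{aff}(\mathcal S_k,\mathcal S_\ell):=\|U_k^TU_\ell\|_F/\sqrt{\min\{d_k,d_\ell\}},
$$
and $\mathrm{aff}$ denotes its maximum over $k\ne\ell$. With $\lambda=\log(Ns_{\max})$, define
$$
\alpha_\ell:=\max_{k\ne\ell}\frac{\|U_k^TU_\ell\|_F+\sqrt\lambda\,\|U_k^TU_\ell\|}{\sqrt{d_k}},\qquad
H_\ell:=p\log\frac{en_\ell}p+3\lambda,\qquad h_\ell:=\frac{H_\ell}{d_\ell-p+1}.
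$$
Note that
$$
\alpha_\ell\le\min\Big\{(1+\sqrt\lambda)\,\mathrm{aff},\ \mathrm{aff}+\sqrt{\lambda/d_{\min}}\Big\}. \tag{3}
$$

**Theorem 1 (DI-stopping).** *There are numerical constants $c,C$ with the following property. Let $\sigma\ge0$, $d_{\min}\ge3\lambda$, $p\le d_{\min}$, and $n_{\min}\ge C(p+\lambda)$. Suppose that, for all $\ell$,*
$$
\alpha_\ell+e^{2h_\ell}\,\sigma(1+\sigma)\sqrt{\frac{d_\ell}m}\ \le\ c\,\sqrt{\frac{\log\big(n_\ell/(p+\lambda)\big)}{\lambda}}. \tag{4}
$$
*Then SSC-OMP and SSC-MP have the NFC property with probability at least $1-C/N$.*

For the sparsity levels allowed in [1] we have $h_\ell=O(1)$. By (3), condition (1) then implies (4), up to constants. For equal dimensions and $s_{\max}\le N$, the assumption $d_{\min}\ge3\lambda$ holds whenever the probability bound of [1] is positive.

Condition (4) improves on (1) in three ways:

- If $n_\ell/(p+\lambda)$ and $s_{\max}$ are respectively at least and at most a fixed positive power of $N$, its right-hand side is a constant.
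- It has no term $\sigma/\sqrt{\rho_{\min}}$, and it even permits $n_\ell<d_\ell$.
- It covers all $p\le d_{\min}$, at the price of the factor $e^{2h_\ell}$ on the noise. We do not claim that this factor is optimal for large $h_\ell$.

We turn to the exact threshold. Set
$$
\beta_{\ell k}:=\frac{\|U_k^TU_\ell\|_F^2}{d_k},\qquad \omega_\ell:=\sigma^2(2+\sigma^2)\frac{d_\ell}m,\qquad
\Phi:=\max_{\ell,\,k\ne\ell}\ \frac{\beta_{\ell k}+\omega_\ell}{1+\omega_\ell}\cdot\frac{\log(n_\ell n_k)}{\log(n_\ell/p)}.
$$

**Theorem 2 (Sharp threshold).** *Let $N\to\infty$, with all parameters, including $\sigma\geq 0$, allowed to depend on $N$. Assume that $\log s_{\max}=O(\log N)$, $\log N=O(\log n_{\min})$, $\log L=o(\log N)$, and*
$$
\frac{d_{\min}}{\log^2N}\to\infty,\qquad\frac{n_{\min}}p\to\infty,\qquad\max_\ell\frac{p\log(n_\ell/p)}{d_\ell}\to0.
$$
*For both algorithms under DI-stopping, the probability of the NFC property tends to $1$ if $\limsup\Phi<1$, and to $0$ if $\liminf\Phi>1$.*

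The range of $p$ is that of [1], with its small constant sent to zero. The converse concerns the NFC property only. It does not rule out that spectral clustering succeeds despite some false connections.

The NFC property by itself allows a cluster to split. The next result excludes this.

**Theorem 3 (Connectivity).** *There are numerical constants $c,C$ with the following property. Let $3\le p\le d_{\min}$ and $d_\ell\ge C\log^3n_\ell$ for all $\ell$. For both algorithms under DI-stopping and every $\sigma\ge0$,*
$$
\mathrm P\big[G\text{ has the NFC property, but some }\mathcal Y_\ell\text{ is not connected in }G\big]\le C\sum_\ell n_\ell^{-c}.
$$

Combining Theorems 2 and 3 gives the following.

**Corollary 1 (Exact clustering).** *Fix $L$ and $\gamma\in[0,1)$. Let $n_\ell=n\to\infty$, $d_\ell=d\ge C\log^3n$, $3\le p=n^{\gamma+o(1)}$, $p\log n=o(d)$, and $s_{\max}\le N$. Suppose that $\mathrm{aff}\to\alpha$ and $\sigma^2(2+\sigma^2)d/m\to\omega$. If*
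$$
2\alpha^2+(1+\gamma)\,\omega<1-\gamma,
$$
*then SSC-OMP and SSC-MP recover $L$ and the partition exactly, with probability tending to one. If the strict reverse inequality holds, then $G$ has a false connection with probability tending to one.*

For example, with $p=3$, $\sigma=1$ (a signal-to-noise ratio of 0 dB) and $d=o(m)$, every fixed affinity below $1/\sqrt2$ is admissible.

Our last result concerns DD-stopping. Here $\alpha_\ell$ is defined with $\lambda=2\log N$.

**Theorem 4 (DD-stopping).** *There are numerical constants $c,C$ with the following property. Let $0<\tau\le1/2$, $\sigma\le\tau^C$, $\rho_{\min}\ge\tau^{-C}$, and $d_{\min}\ge C\log N$. Suppose that, for all $\ell$,*
$$
\alpha_\ell+\tau^{-C}\sigma\sqrt{d_\ell/m}\le c\sqrt{\log\rho_\ell/\log N}.
$$
*Then, with probability at least $1-C/N$, both algorithms terminate and have the NFC property. Moreover, each point of $\mathcal Y_\ell$ is represented by at least $c\,d_\ell/\log\rho_\ell$ and at most $C\,d_\ell\log(1/\tau)/\log\rho_\ell$ points.*

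The corresponding result [1, Thm. 3] allows $\sigma$ up to $1/2$ and gives a lower bound on the number of true connections. It guarantees neither the NFC property nor the termination of MP.

Theorems 1–4 are proved in Appendices A–D. Appendix E lists the standard facts (F1)–(F5) that we use.

## Appendix A. Proof of Theorem 1

When working with a fixed cluster $\ell$, we drop the index $\ell$ from $d,n,U,H,h$ and write its data matrix as $Y=UA+Z$. For $r\in\mathbb R^m$, let $r_\parallel$ and $r_\perp$ be its components in $\mathcal S_\ell$ and $\mathcal S_\ell^\perp$. Define
$$
\Sigma_k:=\frac{U_kU_k^T}{d_k}+\frac{\sigma^2}mI,\qquad v_k(r):=\sqrt{r^T\Sigma_kr},\qquad \nu_{\ell k}^2:=\mathrm{tr}(\Sigma_\ell\Sigma_k)=\frac{\beta_{\ell k}+\omega_\ell}{d_\ell},
$$
$$
X(r):=\frac{\|r_\parallel\|^2}d,\qquad W(r):=\frac{\|r_\perp\|^2}{m-d},\qquad V_k(r):=\beta_{\ell k}X+(1-\beta_{\ell k})W+\frac{\sigma^2\|r\|^2}m.
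$$
Since $\beta_{\ell\ell}=1$, we have $v_\ell(r)^2=V_\ell(r)\ge X(r)$.

Following [1], [8], the *reduced pursuit* for $y_i\in\mathcal Y_\ell$ uses only the dictionary $\mathcal Y_\ell\setminus\{y_i\}$. Call one of its residuals *active* if the DI-stopping rule has not yet been triggered. There are at most $s_{\max}$ active residuals. We repeat the last one, if necessary, to obtain exactly $s_{\max}$.

Each active residual has three properties:

- It is independent of the other clusters.
- It equals $y_i$ minus a combination of at most $p-1$ other points. Since $p\le d$, it is non-zero almost surely.
- Its law is invariant under the orthogonal maps preserving $\mathcal S_\ell$. Indeed, these maps preserve the law of the cluster and commute with the pursuit.

Let $M(r):=\max_{y_j\in\mathcal Y_\ell,\,j\ne i}|\langle y_j,r\rangle|$. Suppose that every active residual satisfies
$$
\max_{y'\notin\mathcal Y_\ell}|\langle y',r\rangle|<M(r). \tag{5}
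$$
Then, by induction on the iterations, the full and reduced pursuits coincide and the NFC property holds.

Define $t_\ell$ by $\Psi(t_\ell)=(H+1)/(n-p)$, and put $\zeta=n/(p+\lambda)$. Since $x\log(en/x)$ increases on $(0,n]$, we have $\Psi(t_\ell)\le2(5+\log\zeta)/\zeta$. Hence
$$
t_\ell^2\ge(2-o(1))\log\zeta\ \text{ as }\zeta\to\infty,\qquad\text{and}\qquad t_\ell^2\ge\log\zeta\ \text{ for }\zeta\ge C. \tag{6}
$$

Consider the following four events. Each is required for all clusters $\ell$, all their active residuals $r$, all $k\ne\ell$, and all $y'\in\mathcal Y_k$:
$$
\begin{aligned}
\mathcal E_1&:\quad M(r)\ge t_\ell\,v_\ell(r)\big/\big(1+\sqrt{2\lambda/d}\big),\\
\mathcal E_2&:\quad \|r_\perp\|\le C\sigma e^{2h}\|r_\parallel\|,\\
\mathcal E_3&:\quad \big|v_k(r)-\sqrt{V_k(r)}\big|\le C\sqrt{\lambda/d_k}\,\Big(\|U_k^TU_\ell\|\sqrt{X(r)}+\sqrt{W(r)}\Big),\\
\mathcal E_4&:\quad |\langle y',r\rangle|\le\sqrt{6\lambda}\,v_k(r).
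\end{aligned}
$$

On $\mathcal E_2$ we have $X(r)>0$ and
$$
\sqrt W+\sigma\|r\|/\sqrt m\le Ce^{2h}\sigma(1+\sigma)\sqrt{d/m}\,\sqrt X.
$$
On $\mathcal E_2\cap\mathcal E_3\cap\mathcal E_4$, the left-hand side of (5) is therefore at most
$$
C\sqrt\lambda\,\Big(\alpha_\ell+e^{2h}\sigma(1+\sigma)\sqrt{d/m}\Big)\sqrt X.
$$
On $\mathcal E_1$, the right-hand side of (5) is at least $\frac12\sqrt{X\log\zeta}$. Thus (4) implies (5).

It remains to bound the failure probabilities, using the lemmas below. Lemma 2 handles $\mathcal E_1$. Lemma 3(a) with $u=3\lambda$ handles $\mathcal E_2$; its hypothesis follows from (4), because $\log\zeta\le\lambda$. Lemmas 4 and 1(a) handle $\mathcal E_3$ and $\mathcal E_4$, each with a union bound over at most $e^{2\lambda}$ cases. The total failure probability is at most $C/N$. ∎

For a point $y=Ua+z$, let $R\geq 0$ be independent of everything else, with $dR^2\sim\chi_d^2$. Its *Gaussian version* $\bar y:=RUa+z$ has law $\mathcal N(0,\Sigma_\ell)$.

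**Lemma 1.** *Let $y=Ua+z$ be a point of cluster $\ell$, let $d\ge3$, and fix $r$ and $t,\varepsilon\geq0$.*

*(a) $\mathrm P[|\langle y,r\rangle|>t\,v_\ell(r)]\le2e^{-t^2/2}$. The same bound holds for $\langle Ua,r\rangle$.*

*(b) $\mathrm P[|\langle y,r\rangle|\ge t\,v_\ell(r)/(1+\varepsilon)]\ge\Psi(t)-e^{-d\varepsilon^2/2}$.*

*Proof.* The $2j$-th moment of a coordinate of $a$ equals $(2j-1)!!/\prod_{q<j}(d+2q)$. This is at most the corresponding moment of $\mathcal N(0,1/d)$. Both variables in (a) thus have moment generating function at most $e^{x^2v_\ell(r)^2/2}$, and (a) follows.

For (b), we may assume $v_\ell(r)>0$. The variables $\xi=\langle Ua,r\rangle$ and $\xi'=\langle z,r\rangle$ are independent, symmetric, and unimodal, possibly degenerate. For such a variable $\xi$, the probability $\mathrm P[|x+\xi|\ge b]$ is non-decreasing in $|x|$. Applying this first to $\xi'$ and then to $\xi$ gives
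$$
\mathrm P[|R\xi+\xi'|\ge b,\ R\le1+\varepsilon]\le\mathrm P[|(1+\varepsilon)\xi+\xi'|\ge b]\le\mathrm P[(1+\varepsilon)|\xi+\xi'|\ge b].
$$
Take $b=t\,v_\ell(r)$, and use $R\xi+\xi'\sim\mathcal N(0,v_\ell(r)^2)$ and $\mathrm P[R>1+\varepsilon]\le e^{-d\varepsilon^2/2}$. ∎

**Lemma 2.** $\mathrm P[\mathcal E_1]\ge1-N^{-2}$.

*Proof.* Fix a set $\Gamma$ of $p$ indices in cluster $\ell$, an index $i\in\Gamma$, and $0\le s<s_{\max}$. Let $r(\Gamma,i,s)$ be the residual after $s$ iterations for $y_i$ with the dictionary indexed by $\Gamma\setminus\{i\}$. If that pursuit halts earlier, take its last residual.

Deleting points that were never selected does not change a pursuit. Hence every active residual equals some $r(\Gamma,i,s)$.

The $n-p$ points outside $\Gamma$ are independent of $r(\Gamma,i,s)$. Apply Lemma 1(b) with $\varepsilon=\sqrt{2\lambda/d}$. Each of these points attains the bound in $\mathcal E_1$ with conditional probability at least $\Psi(t_\ell)-e^{-\lambda}\ge H/(n-p)$. The probability that none does is at most $e^{-H}$. A union bound gives failure probability at most
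$$
\sum_\ell\binom{n_\ell}p\,p\,s_{\max}\,e^{-H_\ell}\le Ns_{\max}e^{-3\lambda}\le N^{-2}.\qquad∎
$$

**Lemma 3.** *Let $p\le\min\{d,n\}$, $u\ge0$, $H=p\log(en/p)+u$, and $h=H/(d-p+1)$. With probability at least $1-Ce^{-u}$, the following hold for all $r=Yx$ such that $x$ has at most $p$ non-zero entries.*

*(a) If $\sigma e^{2h}\sqrt{d/m}\le c$, then $\|r_\perp\|\le C\sigma e^{2h}\|r_\parallel\|$.*

*(b) If $\kappa:=C\sqrt{H/d}\le1/4$, then*
$$
\sqrt{X(r)}=(1\pm\kappa)\|x\|\sqrt{1/d+\sigma^2/m},\qquad\sqrt{W(r)}=(1\pm\kappa)\|x\|\,\sigma/\sqrt m.
$$
*Consequently $\|r\|=(1\pm\kappa)\|x\|\sqrt{1+\sigma^2}$, and $\sqrt{V_k(r)}=(1\pm\kappa)\|x\|\,\nu_{\ell k}$ for all $k$.*

*Proof.* Let $|\Gamma|=p$, and let $D$ be the diagonal matrix of the radii $R_j$, $j\in\Gamma$. Let $U_\perp$ be an orthonormal basis of $\mathcal S_\ell^\perp$. Each of the matrices
$$
A_\Gamma D,\qquad U^TZ_\Gamma,\qquad A_\Gamma D+U^TZ_\Gamma,\qquad U_\perp^TZ_\Gamma
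$$
has i.i.d. centered Gaussian entries. Consider one with $q$ rows and entry variance $b^2$. By (F1) and $p\le H$, its singular values lie in $b(\sqrt q\pm3\sqrt H)$, except with probability $2e^{-H}$. By (F2) and $d/(d-p+1)\le1+h$,
$$
\sigma_{\min}(A_\Gamma D)\ge e^{-h-1}/(1+h),
$$
except with probability $e^{-H}$. We take a union bound over $\Gamma$. The $R_j$ are the column norms of $A_\Gamma D$, so $|R_j-1|\le3\sqrt{H/d}$ as well.

(a) These bounds give
$$
\sigma_{\min}(A_\Gamma)\ge\frac{ce^{-h}}{(1+h)^{3/2}},\qquad\|U^TZ_\Gamma\|\le C\sigma\sqrt{\frac{(1+h)d}m},\qquad\|U_\perp^TZ_\Gamma\|\le C\sigma\sqrt{1+h}.
$$
Since $(1+h)^2\le2e^h$, the hypothesis implies $\sigma_{\min}(A_\Gamma+U^TZ_\Gamma)\ge\sigma_{\min}(A_\Gamma)/2$. Dividing the third bound by this one proves (a).

(b) We have $\|A_\Gamma D-A_\Gamma\|\le\|A_\Gamma D\|\,\|I-D^{-1}\|\le C\sqrt{H/d}$. The singular values of $A_\Gamma+U^TZ_\Gamma$ are therefore $(1\pm\kappa)\sqrt{1+\sigma^2d/m}$, which is the claim for $X$. The claim for $W$ is the bound on $U_\perp^TZ_\Gamma$. Finally, $\|r\|^2$ and $V_k(r)$ are linear in $(X,W)$ with non-negative coefficients. ∎

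**Lemma 4.** *Suppose that the law of $r$ is invariant under the orthogonal maps preserving $\mathcal S_\ell$. For each $k$, the inequality in $\mathcal E_3$ holds for $r$ with probability at least $1-Ce^{-4\lambda}$.*

*Proof.* Condition on $\|r_\parallel\|$ and $\|r_\perp\|$. The two directions are then independent and uniform. The function $f=\|U_k^Tr\|$ satisfies
$$
\mathbb Ef^2=d_k\big(\beta_{\ell k}X+(1-\beta_{\ell k})W\big).
$$
It is Lipschitz in the two directions, with constants $\|U_k^TU_\ell\|\|r_\parallel\|$ and $\|r_\perp\|$.

Put $b=\|U_k^TU_\ell\|\sqrt X+\sqrt W$. Applying (F3) in each direction in turn gives $\mathrm P[|f-\mathbb Ef|>tb]\le4e^{-ct^2}$. In particular, $|\mathbb Ef-\sqrt{\mathbb Ef^2}|\le Cb$. Now take $t=C\sqrt\lambda$, and note that $v_k(r)=(f^2/d_k+\sigma^2\|r\|^2/m)^{1/2}$ is a $1$-Lipschitz function of $f/\sqrt{d_k}$. ∎

## Appendix B. Proof of Theorem 2

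All $o(1)$ terms below are uniform in the indices, and all estimates hold with probability tending to one. The assumptions give
$$
\lambda\asymp\log n_\ell\asymp\log N,\qquad \log\frac{n_\ell}{p+\lambda}\sim\log\frac{n_\ell}p.
$$

*Common estimates.* Lemma 3(b), with $p+1$ in place of $p$ and $u=3\lambda$, holds with $\kappa=o(1)$. Write an active residual as $r=y_i-Yb$ with $b_i=0$. By (2), $\|r\|\le\|y_i\|$, so $(1-\kappa)\sqrt{1+\|b\|^2}\le1+\kappa$. Therefore
$$
\|b\|=o(1),\qquad v_\ell(r)=(1+o(1))\,\nu_{\ell\ell}. \tag{7}
$$

Apply Lemma 4 to all vectors $y_i$, $r-y_i$, and $y_i-y_{i'}$ formed within a cluster. Write any of them as $w=Yx$. By Lemma 3(b), $\sqrt{X(w)}+\sqrt{W(w)}\le C\|x\|\nu_{\ell\ell}$. Since $d_{\min}\gg\lambda^2$, we obtain
$$
v_k(w)=\|x\|\Big((1+o(1))\,\nu_{\ell k}+o\big(\nu_{\ell\ell}/\sqrt\lambda\big)\Big). \tag{8}
$$

*The case $\limsup\Phi<1$.* By Lemma 2, (6), and (7), every active residual satisfies
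$$
M(r)\ge(1-o(1))\,\nu_{\ell\ell}\sqrt{2\log(n_\ell/p)}.
$$
By Lemma 1(a) and a union bound, all $y'\in\mathcal Y_k$ with $k\ne\ell$ satisfy
$$
|\langle y',y_i\rangle|\le\sqrt{2\log(n_\ell n_kL^2\lambda)}\;v_k(y_i),\qquad|\langle y',r-y_i\rangle|\le\sqrt{6\lambda}\;v_k(r-y_i).
$$
The failure probability is at most $2/\lambda+2/N$. Now (7), (8), and $\log L=o(\lambda)$ give
$$
|\langle y',r\rangle|\le(1+o(1))\,\nu_{\ell k}\sqrt{2\log(n_\ell n_k)}+o(\nu_{\ell\ell})\le\big(\sqrt\Phi+o(1)\big)\,\nu_{\ell\ell}\sqrt{2\log(n_\ell/p)}.
$$
This proves (5).

*The case $\liminf\Phi>1$.* Let $(\ell,k)$ attain the maximum in $\Phi$, and put $t^2=2\log(n/p)$ with $n=n_\ell$. We first find many active residuals for which $M$ is small.

Let $\Lambda$ index the points selected in the first $p$ reduced iterations for $y_i$. The residuals $r_0,\dots,r_{p-1}$ are active. The decrease $\|y_i\|^2-\|r_p\|^2$ is at most the squared norm of the projection of $y_i$ onto the range of $Y_\Lambda$. Summing (2) and using Lemma 3(b), we get
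$$
p\min_{s<p}M(r_s)^2\le\frac{\max_j\|y_j\|^2}{\sigma_{\min}(Y_\Lambda)^2}\,\|Y_\Lambda^Ty_i\|^2\le(1+o(1))\,v_\ell(y_i)^2\,(pt^2+\Delta_i),
$$
where
$$
\Delta_i:=\sum_{j\ne i}\Big(\langle y_j,y_i\rangle^2/v_\ell(y_i)^2-t^2\Big)_+
$$
and $j$ ranges over cluster $\ell$.

Lemma 1(a) gives $\mathbb E\Delta_i\le4ne^{-t^2/2}=4p$. By Markov's inequality, with probability at least $1-8/t$ the set $I=\{i:\Delta_i\le pt\}$ has at least $n/2$ elements. Each $i\in I$ has an active residual $r^{(i)}$, determined by cluster $\ell$, with
$$
M(r^{(i)})\le(1+o(1))\,\nu_{\ell\ell}\,t. \tag{9}
$$

Next we show that some point of $\mathcal Y_k$ exceeds this bound. Since $\Phi>1$, eventually $\nu_{\ell k}\ge\nu_{\ell\ell}/\sqrt\lambda$. For distinct $i,i'\in I$, (7), (8), and the triangle inequality then give
$$
v_k(r^{(i)})=(1+o(1))\,\nu_{\ell k},\qquad v_k(r^{(i)}-r^{(i')})=(\sqrt2+o(1))\,\nu_{\ell k}.
$$
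Condition on cluster $\ell$. The variables $\langle\bar y',r^{(i)}\rangle$, for $y'\in\mathcal Y_k$ and $i\in I$, are jointly Gaussian. They have variances $(1+o(1))\nu_{\ell k}^2$ and pairwise correlations $o(1)$. By (F4), their maximum is at least
$$
(1-o(1))\,\nu_{\ell k}\sqrt{2\log(n_\ell n_k)}=(1-o(1))\sqrt\Phi\;\nu_{\ell\ell}\,t.
$$
Replacing $\bar y'$ by $y'$ changes each variable by $(R-1)\langle U_ka,r^{(i)}\rangle$. By (F1) and Lemma 1(a), this is uniformly $o(\sqrt\lambda\,\nu_{\ell k})$.

Comparing with (9), some pair satisfies $|\langle y',r^{(i)}\rangle|>M(r^{(i)})$. The full pursuit for $y_i$ thus selects a point outside $\mathcal Y_\ell$, at this residual or earlier. If $\sigma=0$, the first such point correlates with a residual in $\mathcal S_\ell$, so its subspace is not orthogonal to $\mathcal S_\ell$. By the next lemma, this point produces an edge of $G$ almost surely. ∎

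**Lemma 5.** *Fix $i$ and a finite sequence of other indices, at most $p$ of them distinct. Suppose that all subspaces involved have dimension at least $\max\{p,2\}$. Let $j$ occur in the sequence, and assume that $\sigma>0$ or that the subspaces of $y_i$ and $y_j$ are not orthogonal. Then the OMP or MP updates along this sequence give $b_{ij}\ne0$ almost surely.*

*Proof.* The coefficient is a rational function of the data. The data have a density on a connected analytic manifold, namely a product of Euclidean spaces or of spheres. It therefore suffices to find one configuration in which the coefficient is defined and non-zero.

Take $y_i$ and $y_j$ to be non-orthogonal unit vectors. Choose the remaining points successively as unit vectors in their subspaces, orthogonal to $y_j$ and to each other. Then $b_{ij}=\langle y_i,y_j\rangle\ne0$. ∎

There are only countably many sequences, so the lemma also applies to the sequence actually selected.

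## Appendix C. Proof of Theorem 3

By Lemma 5, the NFC property implies almost surely that the full and reduced pursuits coincide and that every selection gives an edge. Fix a cluster, and let $G_3$ join each point to those selected in its first three reduced iterations. It suffices to show that $G_3$ is connected with probability at least $1-Cn^{-c}$. We may assume that $n$ is large.

Put $\delta=(\log n)^{-1/2}$, $\nu=\nu_{\ell\ell}$, and $\xi(y,y')=\langle y,y'\rangle/\nu$. For a small numerical constant $\eta$, fixed in Step 4, define two levels $\theta_0,\theta_1$ by
$$
\Psi(\theta_0)=\pi_0:=\frac{\log^2n}n,\qquad\Psi(\theta_1)=\pi_1:=\frac{\eta\log n}n.
$$
Both levels are asymptotic to $\sqrt{2\log n}$. By Mills' ratio, for $j\in\{0,1\}$,
$$
\theta=\theta_j+O(\delta)\quad\Longrightarrow\quad\Psi(\theta)\asymp\delta e^{-\theta^2/2}\asymp\pi_j, \tag{10}
$$
with constants independent of $\eta$. Multiplying $\theta_j$ by $1+O(\delta^2)$ is a shift of this size. Since $\pi_0/\pi_1\to\infty$, we also have $\theta_0\le\theta_1-4\delta$.

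*Step 1: Regular sets.* Call a set of points *regular* if the matrix $(y^T\Sigma_\ell y'/\nu^2)_{y,y'}$ is entrywise within $\delta^2$ of the identity, and if
$$
\|y\|^2\ge\nu\sqrt d/2\ \text{ for all }y,\qquad|\xi(y,y')|\le6/\delta\ \text{ for all }y\ne y'.
$$
The cluster is regular with probability at least $1-C/n$. To see this, use Lemma 3(b) with $p=2$ and $u=\log n$, the bound $\nu\sqrt d\le1+\sigma^2$, and Lemma 1(a). The assumption $d\ge C\log^3n$ ensures $\kappa\le\delta^2/3$.

Fix a regular set of at most $n$ points $y_i$, and let $y$ be an independent point from the same cluster distribution. By (F1) and Lemma 1(a), except with probability $n^{-7}$,
$$
\max_i|\xi(y,y_i)-\xi(\bar y,y_i)|\le C\log n/\sqrt d\le\delta. \tag{11}
$$
The vector $(\xi(\bar y,y_i))_i$ is centered Gaussian, with covariance entrywise within $\delta^2$ of $I$. The density of any $q\le6$ of its coordinates is at most $C$ times that of $\mathcal N(0,(1+6\delta^2)I)$. By (10) and (11), for $j\in\{0,1\}$ and $1\le q\le6$,
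$$
\mathrm P\big[|\xi(y,y_i)|\ge\theta_j+\delta\big]\ge c\pi_j,\qquad
\mathrm P\big[|\xi(y,y_i)|\ge\theta_0\text{ for }q\text{ given indices }i\big]\le(C\pi_0)^q. \tag{12}
$$

On regular data, the coefficients after at most two iterations are $O(1/(\delta\sqrt d))$. Consider any of the first three iterations for $y_i$, with current residual $r$. For an unselected point $y_j$, the value $\xi(y_j,r)$ is within $C/(\delta^2\sqrt d)\le\delta/4$ of $\xi(y_j,y_i)$. For a selected point it is zero, except for the first point after two MP iterations, where its modulus is at most $\delta/4$. For $\theta\ge1$ this has two consequences:

- **(S1)** If three points satisfy $|\xi(y_j,y_i)|\ge\theta+\delta$, then $y_i$ selects three distinct points, all with $|\xi(y_j,y_i)|>\theta$.
- **(S2)** If two points satisfy $|\xi(y_j,y_i)|\ge\theta+\delta$ and all others satisfy $|\xi(y_j,y_i)|\le\theta$, then $y_i$ selects those two.

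*Step 2: No small closed sets.* Call a set of points *closed* if each member can choose three other members with $|\xi|\ge\theta_0$. On a set of size $a$, such choices define a graph with $f\in[3a/2,3a]$ edges. All its subgraphs have average degree at most six. Its vertices can therefore be ordered so that each has at most six earlier neighbors.

Reveal the points in this order and apply (12). The probability that the set is regular and that all $f$ edges satisfy $|\xi|\ge\theta_0$ is at most $(C\pi_0)^f$. There are at most $(ea^2/(2f))^f\le a^f$ graphs with $f$ edges on the set. Hence the probability that the cluster is regular and has a non-empty closed set of size at most $n/\log^7n$ is at most
$$
\sum_{4\le a\le n/\log^7n}\Big(\frac{en}a\Big)^a\,2\,(Ca\pi_0)^{3a/2}\le\sum_{4\le a\le n/\log^7n}2\Big(C\sqrt{a/n}\,\log^3n\Big)^a=O(n^{-1/2}).
$$
The last estimate follows by splitting the sum at $a=\sqrt n$.

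*Step 3: Points that are never selected.* Set aside a fixed set $B$ of $\lceil n^{1/3}\rceil$ indices, and call the remaining points the *base*. A base point is *good* if three other base points satisfy $|\xi|\ge\theta_1+\delta$ with it, and *bad* otherwise.

With probability at least $1-Cn^{-c}$, all of the following hold:

1. The cluster is regular, and every non-empty closed set has more than $n/\log^7n$ points.
2. Every point has $|\xi|\ge\theta_0+\delta$ with three base points other than itself.
3. At most $n/\log^8n$ base points are bad.
4. No two points of $B$ have $|\xi|\ge\theta_0$.

Item 1 is Steps 1 and 2. By (12) and the Chernoff bound, a given regular point violates item 2 with probability at most $e^{-c\log^2n}$, and it is bad with probability at most $n^{-c\eta}$. A union bound gives item 2, and Markov's inequality gives item 3. On regular data, item 4 fails with probability $O(n^{2/3}\pi_0)$.

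Define a region $K$, which depends only on the base, and the set $Q$ of reserved points falling in it:
$$
K:=\big\{y:\ |\xi(y,y_i)|\le\theta_1\text{ for all good }y_i,\ \ |\xi(y,y_i)|\le\theta_0\text{ for all bad }y_i\big\},\qquad Q:=\{j\in B:y_j\in K\}.
$$
Let $G'$ be the three-iteration graph computed after deleting $Q$ from the data.

Under items 1–4, (S1) shows that no point selects a member of $Q$. So $G'$ is a subgraph of $G_3$, and each member of $Q$ is attached to $G'$. Moreover, every component of $G'$ is closed. There are consequently at most $\log^7n$ components, and each contains at least $n/(2\log^7n)$ good points.

*Step 4: Joining two large sets.* Fix a regular base satisfying item 3. Let $F,F'$ be disjoint sets, each consisting of at least $n/(2\log^7n)$ good points. Let $J(F,F')\subset K$ be the set of $y$ such that, for some $y_a\in F$ and $y_{a'}\in F'$,
$$
\xi(y,y_a),\ \xi(y,y_{a'})\in[\theta_1-3\delta,\ \theta_1],
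$$
while $|\xi(y,y_i)|\le\theta_1-4\delta$ for all other good points and $|\xi(y,y_i)|\le\theta_0$ for all bad points. We claim that an independent point $y$ satisfies
$$
\mathrm P[y\in J(F,F')]\ge n^{-1/10}. \tag{13}
$$

Write $g_i=\xi(\bar y,y_i)$. For each pair $(a,a')$, consider the event that

- $g_a,g_{a'}\in[\theta_1-2\delta,\theta_1-\delta]$,
- $|g_i|\le\theta_1-5\delta$ for all other good points, and
- $|g_i|\le\theta_0-\delta$ for all bad points.

These events are disjoint. Together with (11), each of them implies $y\in J(F,F')$.

On the square in the first requirement, the density of $(g_a,g_{a'})$ is within a constant factor of the standard Gaussian density. By (10), that requirement has probability at least $c\pi_1^2$. Given such values of $g_a$ and $g_{a'}$, the other coordinates are jointly Gaussian, with means $O(\delta)$ and variances at most $1+\delta^2$. Center them, lower the thresholds by $O(\delta)$, and apply (F5) and (10). The remaining requirements then have conditional probability at least
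$$
(1-C\pi_1)^n(1-C\pi_0)^{n/\log^8n}\ge\tfrac12n^{-2C\eta}.
$$
Summing over the pairs gives
$$
\mathrm P[y\in J(F,F')]\ge c\,\eta^2(\log n)^{-12}\,n^{-2C\eta}-n^{-7}.
$$
Choosing $\eta$ with $2C\eta\le1/20$ proves (13).

*Step 5: Sprinkling.* By (13), $\mathrm P[y\in K]\ge n^{-1/10}$. Hence $|Q|\ge n^{1/5}$, except with probability $\exp(-cn^{1/5})$.

Condition on the base, on the index set $Q$, and on the points indexed by $B\setminus Q$. This determines $G'$. The points indexed by $Q$ remain independent, each with the cluster distribution conditioned on $K$.

Suppose that the base is as in Step 4, that $|Q|\ge n^{1/5}$, and that the components of $G'$ are as described at the end of Step 3. These properties depend only on the conditioning. For any two components, let $F,F'$ be their sets of good points. By (13), the probability that no member of $Q$ lies in $J(F,F')$ is at most $\exp(-n^{1/10})$. We take a union bound over the at most $\log^{14}n$ pairs of components.

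Under items 1–4, a member of $Q$ in $J(F,F')$ selects a point in each of the two components, by (S2) with $\theta=\theta_1-4\delta$. Thus $G_3$ is connected with probability at least $1-Cn^{-c}$. ∎

## Appendix D. Proof of Theorem 4

Appendix A treats the clusters separately, so it permits a different budget $p_\ell\le d_\ell$ for each of them. Put $T=\log(1/\tau)$, $s_{\max}=N$, and
$$
p_\ell=\lceil C_1d_\ell T/\log\rho_\ell\rceil,
$$
where $C_1\ge2$ is a numerical constant chosen below. The constant $C$ in the theorem is taken large relative to $C_1$.

Dropping the index $\ell$, we then have
$$
\frac d{\log\rho}\le p\le\frac{2C_1dT}{\log\rho}\le\frac d2,\qquad\log\frac{en}p\le3\log\rho,\qquad\frac n{p+\lambda}\ge\rho.
$$
It follows that $H\le7C_1dT$ and $e^{2h}\le\tau^{-28C_1}$. Hence (4) holds, and $\sigma e^{2h}\le1$. With probability at least $1-C/N$, the events $\mathcal E_1,\dots,\mathcal E_4$ occur and all data points have norm at most $2$. In particular, the first $p$ iterations select only points of the correct cluster.

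On $\mathcal E_1\cap\mathcal E_2$, every active residual satisfies $M(r)^2\ge c_1\|r\|^2\log\rho/d$, with $c_1$ independent of $C_1$. By (2),
$$
\|r_p\|^2\le4\exp(-c_1C_1T/4)\le\tau^2
$$
once $C_1\ge16/c_1$. DD-stopping is therefore triggered within $p$ iterations. This proves termination, the NFC property, and the upper bound.

For the lower bound, let $p'=\lfloor c_2d/\log\rho\rfloor$ for a small numerical constant $c_2$. For large $C$ we have $p'\ge\max\{1,c_2d/(2\log\rho)\}$, and
$$
p'\log(en/p')\le c_2\big(3+\log(1/c_2)\big)d.
$$
So Lemma 3(b), with $p'$ in place of $p$ and $u=\lambda$, applies with $\kappa\le1/4$. Every residual with fewer than $p'$ non-zero coefficients $b_{ij}$ then has norm at least $3/4>\tau$. The final representation must therefore use at least $p'$ points. ∎

## Appendix E. Supplementary notes

In (F1) and (F2), $E$ is a $q\times p$ matrix with i.i.d. standard normal entries, and $p\le q$.

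**(F1)** [18, Cor. 5.35] With probability at least $1-2e^{-t^2/2}$, all singular values of $E$ lie in $\sqrt q\pm(\sqrt p+t)$.

**(F2)** [19, Prop. A.3], after Chen and Dongarra. For $0<x\le1$,
$$
\mathrm P\Big[\sigma_{\min}(E)\le\frac{x(q-p+1)}{e\sqrt q}\Big]\le x^{q-p+1}.
$$
For $p=1$ this follows from the Chernoff bound for $\chi_q^2$.

**(F3)** Lévy's inequality [20]. If $a$ is uniform on the unit sphere of $\mathbb R^q$ and $f$ is $1$-Lipschitz, then $\mathrm P[|f(a)-\mathbb Ef(a)|>t/\sqrt q]\le2e^{-ct^2}$.

**(F4)** Slepian's inequality [20]. Let $\xi_1,\dots,\xi_q$ be jointly Gaussian, centered, of unit variance, and with correlations at most $\epsilon\in[0,1]$. Then $\max_i\xi_i$ stochastically dominates $\sqrt\epsilon\,g_0+\sqrt{1-\epsilon}\,\max_{1\le i\le q}g_i$, where the $g_i$ are i.i.d. standard normal. In particular, if $\epsilon\to0$ and $q\to\infty$, then $\max_i\xi_i\ge(1-o(1))\sqrt{2\log q}$ with probability tending to one.

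**(F5)** Šidák's inequality [21]. Every centered Gaussian vector $(\xi_i)$ satisfies $\mathrm P[|\xi_i|\le b_i\text{ for all }i]\ge\prod_i\mathrm P[|\xi_i|\le b_i]$.
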